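# On the Detection of a High-Dimensional Box from Any Superset of Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown box in $\mathbb R^d$ is to be detected from a finite set of its points. Some of the points are uniform random examples. All the others are added by an adversary who has seen those examples, and their number is not limited. We give a polynomial-time algorithm that approximates the box within relative volume error $\epsilon$, with high probability, as soon as $O(d^3\log d+d^2/\epsilon)$ of the points are random. The result holds for every parallelepiped.

**Key words:** box detecting problem, monotone adversary, $\epsilon$-close, check zone, semidefinite programming

## 1 Introduction

We study the detection of a *target box* $C\subset\mathbb R^d$, of unknown position, orientation and side lengths, from a finite set $X\subset C$. We assume only that $X$ *contains* a set $S$ of uniform random examples. The algorithm is not told which points belong to $S$, and they may be a vanishing fraction of $X$.

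The question comes from Kawase's analysis of the planar case [Kaw92]. His algorithm tries each edge of the convex hull of the examples as a side of an enclosing rectangle, and outputs the smallest such rectangle. His proof uses just two facts: all points lie in $C$, and four small *check zones* at the corners each contain a point. Both facts survive the addition of any points of $C$. Thus extra correct examples, however maliciously chosen, cannot spoil his guarantee. Can this property be kept in time polynomial in the dimension?

The planar method does not extend. Corner zones have exponentially small volume, and the hull can have exponentially many facets. A smallest box containing $X$ would work with $\tilde O(d^2/\epsilon)$ random examples, by the results of [Blu89], but no way of computing it in time polynomial in $d$ is known.

For $X=S$, there are polynomial-time algorithms based on fourth moments [FJK96, NR09, AY23]. Robust algorithms allow a small fraction of arbitrary points [KS17, JKV23]. The closest result is that of Jia, Kothari and Vempala [JKV23], whose error bound is proportional to this fraction. These guarantees do not apply when most points are adversarial. Indeed, mix the uniform distribution on $[-1,1]^d$, in the ratio $5:8$, with vectors whose coordinates independently take the values $-1,0,1$ with probabilities $\frac1{12},\frac56,\frac1{12}$. The fourth cumulants $-\frac2{15}$ and $\frac1{12}$ cancel, and all moments of order at most five become rotation invariant.

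We answer the question affirmatively. If

$$|S|\ \ge\ c\left\{d^3\log\frac d\delta+\frac{d\,(d+\log(1/\delta))}{\epsilon}\right\}$$

for an absolute constant $c$, then with probability at least $1-2\delta$ our algorithm has error less than $\epsilon$, whatever points of $C$ are added. Its running time is a fixed polynomial in $d$, $|X|$ and $\log(1/\delta)$. Neither the error nor the required size of $S$ depends on $|X|$.

Several ingredients are borrowed. Adversaries who make only "helpful" changes, and the use of semidefinite programs against them, go back to [BS95, FK01]; see [LPS26] for such adversaries in classification. We use the moment relaxation of [Par00, Las01], which was applied to hidden directions in [BKS15], and we round it by a Gaussian contraction as in [MSS16]. Our objective is related by duality to the largest inscribed ellipsoid. Lin et al. [Lin17] used that ellipsoid to recover simplices, but their method enumerates the facets of the hull.

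The main new step is an inequality of degree six (Lemma 4.5), obtained from check zones along the facets of $C$. It shows that the relaxation is almost exact, although the covariance of the random examples is not available to the algorithm.

## 2 Preliminaries

Let $d\ge2$. An affine function is written $f(x)=u_0+\langle u,x\rangle$, where $u=(u_1,\dots,u_d)$. Its *slab* is $\{x:|f(x)|\le1\}$, and $u$ is the *normal* of the slab. A *parallelepiped* is an intersection of $d$ slabs with linearly independent normals. It is a *box* if the normals are orthogonal. Following [Kaw92], we call $H$ *$\epsilon$-close* to $C$ if

$$Er(H|C)\stackrel{\rm def}{=}\frac{\operatorname{vol}(H\oplus C)}{\operatorname{vol}(C)}<\epsilon,$$

where $\oplus$ is the symmetric difference.

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The coordinate vectors are $e_1,\dots,e_d$, and $x_{-i}$ is $x$ without its $i$-th coordinate. We fix a sufficiently small absolute constant $\gamma>0$ and put $\eta=\gamma^2/d$. In the proofs, constants in $O(\cdot)$ are absolute and do not depend on $\gamma$.

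We regard $u_0,\dots,u_d$ as variables, so that $f(x)$ is a linear form in them for each fixed $x$. For polynomials in these variables, $P\preceq Q$ means that $Q-P$ is a sum of squares of polynomials of degree at most 3. A linear functional $L$ on polynomials of degree at most 6 is *admissible for $X$* if

- $L[1]=1$, and $L[P^2]\ge0$ whenever $\deg P\le3$;
- $L[q^2f(x)^2]\le L[q^2]$ whenever $x\in X$ and $\deg q\le2$.

For example, evaluation at the coefficients of a slab containing $X$ is admissible, and so is an average of such evaluations. An admissible $L$ respects $\preceq$ and satisfies the Cauchy–Schwarz inequality. We apply $L$ to matrices and tensors entrywise, and write $M=L[uu^{\mathsf T}]$.

We use three known results.

**Fact 2.1** [Blu89]. Consider a family of sets of VC dimension at most $k$, each of probability at least $a$. With probability at least $1-\delta$, a sample of $O\big((k\log(2/a)+\log(1/\delta))/a\big)$ independent points meets all of them.

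**Fact 2.2** [Bou91]. There is an absolute constant $K_0\ge1$ such that $\mathbb Ep^4\le K_0(\mathbb Ep^2)^2$ for every polynomial $p$ of degree at most 2, under the uniform distribution on any convex body.

**Fact 2.3** [Tro12]. Let $\phi\in\mathbb R^k$ be random, with $\mathbb E\phi\phi^{\mathsf T}=I$ and $|\phi|^2\le R$, and let $0<\beta<1$. The average of $m$ independent copies of $\phi\phi^{\mathsf T}$ is within $\beta$ of $I$ in operator norm, except with probability at most $2k\exp(-\beta^2m/(3R))$.

## 3 Box Detection Algorithm

Our algorithm $A_1$ uses four functions.

- $MD(X)$ is an admissible $L$ that maximizes $(\det M)^{1/d}$ up to a factor $1-\eta$.
- $TOP(Y)$, for a symmetric matrix $Y$, is a unit vector $h$ with $h^{\mathsf T}Yh\ge\lambda_{\max}(Y)-\gamma\|Y\|$.
- $SL(X,z)$ is a slab containing $X$ whose normal maximizes $\langle z,u\rangle$ up to a factor $1-1/|X|$.
- $BOX(H)$, for a parallelepiped $H$, is the box with the same center whose normals are obtained from those of $H$ by Gram–Schmidt orthogonalization. At each step we take the remaining normal whose residual is longest. Residuals are not rescaled.

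> **algorithm** $A_1$;
> **begin**
> &emsp;**input** $X,\delta$;
> &emsp;$L\leftarrow MD(X)$;
> &emsp;choose $B$ with $B^{\mathsf T}(dM)B=I$, and write $y=B^{\mathsf T}u$;
> &emsp;**repeat** $\lceil\gamma^{-1}d^5\log(d/\delta)\rceil$ **times**
> &emsp;&emsp;draw a $d\times d$ matrix $G$ of independent standard Gaussians;
> &emsp;&emsp;$h\leftarrow TOP\big(d\,L[(y^{\mathsf T}Gy)\,yy^{\mathsf T}]\big)$;
> &emsp;&emsp;keep $h$ if $d\,L[\langle h,y\rangle^4]\ge1-\sqrt\gamma$ and $|\langle h,h'\rangle|<\frac12$ for all $h'$ kept so far;
> &emsp;**end repeat**;
> &emsp;$H\leftarrow$ the intersection of the slabs $SL(X,Bh)$ over all kept $h$;
> &emsp;**halt**$(H,\,BOX(H))$
> **end.**

The algorithm reports failure if $X$ lies in a hyperplane or $H$ is not a parallelepiped.

To estimate the time, we count real arithmetic, comparisons, square roots and Gaussian draws as basic operations. While computing $MD$ and $SL$, change coordinates so that $X$ has mean 0 and covariance $I$.

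Admissibility is a semidefinite condition of polynomial size on the values of $L$ at monomials. Averaging it over $X$ gives $L[q^2(u_0^2+|u|^2)]\le L[q^2]$. By induction on the degree and Cauchy–Schwarz, all those values lie in $[-1,1]$.

Next, let $(u_0,u)$ be uniform on $[-r,r]^{d+1}$, where $1/r=2(d+1)\sqrt{|X|}$. Then $|f|\le\frac12$ on $X$, and the moments of this distribution satisfy all the matrix inequalities with inverse polynomial slack. So the feasible set contains a known ball of inverse polynomial radius. Since $(\det M)^{1/d}$ is concave, the ellipsoid method [GLS88] computes $MD(X)$ in polynomial time. It likewise solves the linear program $SL$. The remaining steps use Cholesky factorization, the power method and orthogonalization. This proves the following.

**Lemma 3.1.** The number of basic operations of $A_1$ is polynomial in $d$, $|X|$ and $\log(1/\delta)$.

## 4 Analysis of Algorithm

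**Theorem 4.1.** There is an absolute constant $c$ with the following property. Let $C\subset\mathbb R^d$ be a parallelepiped, let $0<\epsilon,\delta<1$, and let $S$ consist of

$$n\ \ge\ c\left\{d^3\log\frac d\delta+\frac{d\,(d+\log(1/\delta))}{\epsilon}\right\}\tag{1}$$

independent uniform points of $C$. With probability at least $1-\delta$, the set $S$ is such that for **every** finite $X$ with $S\subseteq X\subset C$, the following hold with probability at least $1-\delta$ over the random choices of $A_1$.

1. $H$ is a parallelepiped that contains $X$ and is $\epsilon$-close to $C$.
2. The volume of $H$ is at most $1+\epsilon$ times that of any parallelepiped containing $X$.
3. If $C$ is a box, then $BOX(H)$ is also $\epsilon$-close to $C$.

An affine change of coordinates transforms $(u_0,u)$ and $u$ linearly, and multiplies $\det M$ by a constant. It therefore preserves the specification of every step except $BOX$. So we assume from now on that $C=[-1,1]^d$. The symbols $\mathbb E$ and $\operatorname{Var}$ refer to a uniform point $x\in C$, and $\mathbb E_S$ is the average over $S$.

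For $1\le i\le d$ and $\sigma=\pm1$, the *check zone* of depth $a$ is

$$Z_{i,\sigma}(a)=\{x\in C:\sigma x_i\ge1-a\}.$$

Put $\tau=\gamma\epsilon/d$, $c_0=1/(4\sqrt{K_0})$ and $c_1=c_0/\sqrt3$. We call $S$ *good* if it satisfies the following conditions for all $i$ and $\sigma$.

**(S1)** $|\mathbb E_Sp^2-\mathbb Ep^2|\le\frac1{20}\mathbb Ep^2$ for every polynomial $p(x)$ of degree at most 3.

**(S2)** Some probability measure $w$ on $S\cap Z_{i,\sigma}(\eta)$ satisfies $\mathbb E_wp=\mathbb Ep$ and $\operatorname{Var}_wp\ge0.9\operatorname{Var}p$ for every polynomial $p(x_{-i})$ of degree at most 2.

**(S3)** For every $v\in\mathbb R^{d-1}$, some $x\in S\cap Z_{i,\sigma}(\tau)$ satisfies $\langle v,x_{-i}\rangle\ge c_1|v|$.

The analysis has three steps: (1) $S$ is good with high probability; (2) if $S$ is good, the fourth moments of $MD(X)$ are close to those of the $d$ true slabs; and (3) such moments lead to an $\epsilon$-close output.

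### 4.1 Analysis: step (1)

We start with a lemma on random points in a cube. Facts 2.2 and 2.3 are used in similar ways in [HLO23] and [CDL13].

**Lemma 4.2.** Let $Q$ consist of $m$ independent uniform points of a cube of dimension at most $d$. For a large enough absolute constant $c'$, each of the following holds with probability at least $1-\delta$.

(a) If $j\in\{1,2\}$ and $m\ge c'(d^j+\log(1/\delta))$, then $\max_Qp\ge c_0(\mathbb Ep^2)^{1/2}$ for every $p$ of degree at most $j$ with $\mathbb Ep=0$.

(b) If $j\in\{2,3\}$ and $m\ge c'd^j\log(d/\delta)$, then
$$|\mathbb E_Q\,pp'-\mathbb E\,pp'|\le\tfrac{c_0}{20}\,(\mathbb Ep^2\cdot\mathbb Ep'^2)^{1/2}$$
for all $p,p'$ of degree at most $j$.

**Proof.** The polynomials of degree at most $j$ form a space of dimension $k\le(d+1)^j$.

For (a), normalize $\mathbb Ep^2=1$. Hölder's inequality and Fact 2.2 give $\mathbb E|p|\ge K_0^{-1/2}=4c_0$. Since $\mathbb Ep=0$,

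$$2c_0\le\mathbb E\max(p,0)\le c_0+\Pr\{p>c_0\}^{1/2}.$$

Thus the sets $\{p>c_0\}$ have probability at least $c_0^2$. Their VC dimension is at most $k$, and Fact 2.1 applies.

For (b), let $\phi$ list the orthonormal products of Legendre polynomials of total degree at most $j$. The square of each is at most $3^j$ on the cube. Apply Fact 2.3 with $R=3^jk$. □

**Lemma 4.3.** If (1) holds, then $S$ is good with probability at least $1-\delta$.

**Proof.** We use $O(d)$ events and give each a failure probability that is a small constant times $\delta/d$. Condition (S1) follows from Lemma 4.2(b) with $j=3$.

A zone of depth $a$ receives at least $na/4$ points, except with probability at most $e^{-na/16}$. Given their number, their projections $x_{-i}$ are independent and uniform. Hence (S3) follows from Lemma 4.2(a) with $j=1$, because $\mathbb E\langle v,x_{-i}\rangle^2=|v|^2/3$.

For (S2), let $Q$ be the projection of $S\cap Z_{i,\sigma}(\eta)$. By (1), both parts of Lemma 4.2 apply with $j=2$. Let $V$ be the space of polynomials of degree at most 2 and mean zero, with norm $(\mathbb Ep^2)^{1/2}$. By (a) and separation, every linear functional on $V$ of norm at most $c_0$ is a convex combination of evaluations at points of $Q$. By (b) with $p'=1$, the functional $\mathbb E_Q$ has norm at most $c_0/20$ on $V$. So some probability measure $\nu$ on $Q$ satisfies $\mathbb E_\nu=-19\,\mathbb E_Q$ on $V$.

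Define $\mathbb E_w=0.95\,\mathbb E_Q+0.05\,\mathbb E_\nu$. For $p\in V$, we get $\mathbb E_wp=0$ and $\mathbb E_wp^2\ge0.95^2\,\mathbb Ep^2\ge0.9\,\mathbb Ep^2$. This is (S2). □

### 4.2 Analysis: step (2)

Fix a good $S$ and any finite $X$ with $S\subseteq X\subset C$. Put $\kappa=(1+2\eta)^2$. We first move the points of a check zone onto the facet.

**Lemma 4.4.** Let $L$ be admissible and $\deg q\le2$. For $x\in S\cap Z_{i,\sigma}(\eta)$, let $\bar x$ be $x$ with its $i$-th coordinate replaced by $\sigma$. Then $L[q^2f(\bar x)^2]\le\kappa L[q^2]$.

**Proof.** The formula $\|\ell\|_q=L[q^2\ell^2]^{1/2}$ defines a seminorm on linear forms in $(u_0,u)$. Hence $\|f(x')\|_q\le L[q^2]^{1/2}$ for every $x'$ in the convex hull of $X$.

The barycenters of the two measures in (S2) for this $i$ are $ae_i$ and $-be_i$, with $a,b\ge\frac12$. Since $(a+b)u_i=f(ae_i)-f(-be_i)$, we have $\|u_i\|_q\le2L[q^2]^{1/2}$. Finally, $\|f(\bar x)\|_q\le\|f(x)\|_q+\eta\|u_i\|_q$. □

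For $1\le i\le d$, put $s_i=u_i^2$. Define $t=\sum_i s_i$ and

$$m_2=\sum_i s_i^2,\quad m_{11}=\sum_{i<j}s_is_j,\quad m_3=\sum_i s_i^3,\quad m_{21}=\sum_{i\ne j}s_i^2s_j,\quad m_{111}=\sum_{i<j<k}s_is_js_k .$$

All of these are sums of squares, and

$$t^2=m_2+2m_{11},\qquad t^3=m_3+3m_{21}+6m_{111},\qquad t\,m_{11}=m_{21}+3m_{111}.\tag{2}$$

The next lemma is the heart of the analysis. For a single slab, it says that the normal cannot be much longer than 1, and can have length near 1 only if it is near an axis.

**Lemma 4.5.** Every admissible $L$ satisfies

$$L[t^3]+0.15\,L[t\,m_{11}]\le\kappa L[t^2].$$

**Proof.** We use the following observation. Let $p$ be a polynomial in $x$ whose coefficients have degree at most 3 in $(u_0,u)$. If $\Psi$ is a nonnegative quadratic form on polynomials in $x$, then $\Psi(p)\succeq0$, as one sees by diagonalizing $\Psi$. Thus the inequalities in (S1) and (S2) hold for such $p$ in the sense of $\preceq$.

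*First we use the whole of $S$.* At the point $x$, take the multiplier $q=\sum_{i<j}u_iu_jx_ix_j$. Averaging the admissibility condition over $S$, and applying (S1) to $q$ and to $qf$, gives

$$0.9\,L[\mathbb E\,q^2f^2]\le L[\mathbb E\,q^2].$$

Recall that $\mathbb Ex_i^2=\frac13$ and $\mathbb Ex_i^4=\frac15$. Hence $\mathbb Eq^2=m_{11}/9$. Also,

$$qf=u_0q+3\sum_{i<j<k}u_iu_ju_kx_ix_jx_k+\sum_ju_jx_j\sum_{i\ne j}s_ix_i^2 .$$

The three parts are orthogonal by parity, and so are the $d$ summands of the last part. Therefore

$$\mathbb E\,q^2f^2=\tfrac19u_0^2m_{11}+\tfrac13m_{111}+\left(\tfrac1{15}m_{21}+\tfrac29m_{111}\right).$$

Dropping the first term, we obtain

$$L[\,0.54\,m_{21}+4.5\,m_{111}]\le L[m_{11}].\tag{3}$$

*Next we use the check zones.* Fix $i$ and put $g=\langle u_{-i},x_{-i}\rangle$. In $Z_{i,\sigma}(\eta)$, take the multiplier $q_{i,\sigma}=u_i(\sigma u_i+\frac32g)$. Define

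$$\Phi(p)=(\mathbb Ep)^2+0.9\operatorname{Var}p=0.1(\mathbb Ep)^2+0.9\,\mathbb Ep^2 .$$

Both $q_{i,\sigma}^2$ and $q_{i,\sigma}f(\bar x)$ have degree at most 2 in $x_{-i}$. Averaging Lemma 4.4 with the measure $w$ of (S2) therefore gives

$$L\big[\Phi\big(q_{i,\sigma}\cdot(u_0+\sigma u_i+g)\big)\big]\le\kappa L[\mathbb E\,q_{i,\sigma}^2].$$

For $\sigma=-1$, substitute $-x$ for $x$, which changes neither $\Phi$ nor $\mathbb E$. The two arguments of $\Phi$ then become $p_i\pm u_0q_{i,1}$, where

$$p_i=q_{i,1}\cdot(u_i+g)=u_i^3+\tfrac52u_i^2g+\tfrac32u_ig^2 .$$

Averaging over $\sigma$ and using the parallelogram law, we get $L[\Phi(p_i)]\le\kappa L[\mathbb E\,q_{i,1}^2]$.

We now sum over $i$, remembering that $g$ depends on $i$. We have $\mathbb Eg^2=(t-s_i)/3$, and

$$\sum_is_i^2\,\mathbb Eg^2=\frac{m_{21}}3,\qquad\sum_is_i(\mathbb Eg^2)^2=\frac{m_{21}+6m_{111}}9,\qquad\sum_is_i\,\mathbb Eg^4=\frac{m_{21}}5+2m_{111}.$$

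The odd moments of $g$ vanish, so

$$\begin{aligned}
\textstyle\sum_i\mathbb E\,q_{i,1}^2&=m_2+\tfrac32m_{11},\\
\textstyle\sum_i(\mathbb Ep_i)^2&=m_3+\tfrac54m_{21}+\tfrac32m_{111},\\
\textstyle\sum_i\mathbb Ep_i^2&=m_3+\tfrac{53}{15}m_{21}+\tfrac92m_{111}.
\end{aligned}$$

It follows that

$$L[\,m_3+3.305\,m_{21}+4.2\,m_{111}]\le\kappa L[\,m_2+1.5\,m_{11}].\tag{4}$$

Adding half of (3) to (4) gives

$$L[\,m_3+3.575\,m_{21}+6.45\,m_{111}]\le\kappa L[t^2].$$

By (2), the left side equals $L[t^3+0.15\,t\,m_{11}+0.425\,m_{21}]$. Since $L[m_{21}]\ge0$, the lemma follows. □

From here on, $L=MD(X)$.

**Lemma 4.6.** $L[(1-t)^2]=O(\eta)$, $L[m_{11}]=O(\eta)$, and $\|dM-I\|_F=O(\gamma)$.

**Proof.** Since $X\subset C$, the average of the evaluations at the $d$ true slabs is admissible. Its second moment matrix is $I/d$. Hence $\det(dM)\ge(1-\eta)^d$, and so $L[t]=\operatorname{tr}M\ge1-\eta$.

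Put $a_k=L[t^k]$. For all real $\lambda$, both $(t-\lambda)^2$ and $t(t-\lambda)^2$ are sums of squares. Thus $a_1^2\le a_2$ and $a_2^2\le a_1a_3$. With Lemma 4.5, this gives

$$1-\eta\le a_1\le a_2/a_1\le a_3/a_2\le\kappa .$$

So $a_1,a_2,a_3$ are all $1+O(\eta)$. Therefore $L[(1-t)^2]$ and $L[t(1-t)^2]$ are $O(\eta)$. By Lemma 4.5, so is $L[t\,m_{11}]$. Moreover,

$$\begin{aligned}
2(1-t)m_{11}&=\textstyle\sum_iu_i(1-t)\cdot u_i(t-s_i)\\
&\preceq\tfrac12t(1-t)^2+\tfrac12(m_{21}+6m_{111})\ \preceq\ \tfrac12t(1-t)^2+t\,m_{11}.
\end{aligned}$$

Hence $L[m_{11}]=O(\eta)$.

Finally, the eigenvalues $\lambda_j$ of $dM$ satisfy

$$\sum_j(\lambda_j-1-\log\lambda_j)\le d(\kappa-1)-d\log(1-\eta)=O(\gamma^2).$$

Each summand is nonnegative. So every $\lambda_j$ lies in $[\frac12,2]$, and $\sum_j(\lambda_j-1)^2=O(\gamma^2)$. □

Put $W=(dM)^{-1/2}$ and $T_0=\sum_ie_i^{\otimes4}$. We can now finish step (2).

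**Lemma 4.7.** $\big\|\,d\,L[(Wu)^{\otimes4}]-T_0\big\|_F=O(\gamma)$.

**Proof.** View $T=d\,L[u^{\otimes4}]$ as a positive semidefinite matrix indexed by ordered pairs. Let $K$ be its block on the pairs $(i,i)$, so that $K_{ij}=d\,L[s_is_j]\ge0$. Put $\zeta=2d\,L[m_{11}]=O(\gamma^2)$. This number is both the sum of the off-diagonal entries of $K$ and the trace of the complementary diagonal block of $T$.

With $b_i=d\,L[s_i(t-1)]$, we have

$$K_{ii}=dM_{ii}+b_i-\sum_{j\ne i}K_{ij}.$$

For a unit vector $z$, Cauchy–Schwarz gives

$$\langle z,b\rangle^2\le z^{\mathsf T}Kz\cdot d\,L[(t-1)^2]\le O(\gamma^2)\|K\| .$$

Hence $\|K-I\|_F\le O(\gamma)(1+\|K\|^{1/2})$. This forces $\|K\|\le2$, and so $\|K-I\|_F=O(\gamma)$.

Since $T$ is positive semidefinite, $\|T\|\le\|K\|+\zeta\le3$. For the same reason, the squared length of each column is at most $\|T\|$ times its diagonal entry. So the squares of the entries outside $K$ sum to at most $6\zeta$. We conclude that $\|T-T_0\|_F=O(\gamma)$.

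By Lemma 4.6, $\|W-I\|_F=O(\gamma)$. Applying $W-I$ to one factor of $T_0$ yields a tensor of norm exactly $\|W-I\|_F$. Changing one factor at a time, we get

$$\|W^{\otimes4}T-T_0\|_F\le\|W\|^4\|T-T_0\|_F+4\max(1,\|W\|)^3\|W-I\|_F=O(\gamma).\qquad\square$$

### 4.3 Analysis: step (3)

**Lemma 4.8.** With probability at least $1-\delta$, exactly $d$ vectors are kept, and they can be numbered so that $Bh_i$ is within $O(\gamma^{1/4})$ of $e_i$ or $-e_i$.

**Proof.** The matrix $B$ is $W$ times an orthogonal matrix, and the law of $G$ is invariant under orthogonal conjugation. So we may assume $B=W$. Let $\rho=O(\gamma)$ be the norm in Lemma 4.7. For every unit vector $h$, the test value $d\,L[\langle h,y\rangle^4]$ is within $\rho$ of $\sum_j\langle h,e_j\rangle^4$.

If the test value is at least $1-\sqrt\gamma$, then $\max_j\langle h,e_j\rangle^2\ge1-\sqrt\gamma-\rho$. Hence $h$ and $Wh$ are within $O(\gamma^{1/4})$ of some $\pm e_j$. Two such vectors satisfy $|\langle h,h'\rangle|<\frac12$ exactly when they belong to different axes. It remains to show that every axis occurs.

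The argument of $TOP$ is $Y=\operatorname{diag}(G_{11},\dots,G_{dd})+R(G)$, where $R$ is a linear map of Frobenius norm $\rho$. Fix $i$, put $a=\sqrt{2\log(8d)}$, and let $G'$ be $G$ with its $(i,i)$ entry set to zero. By the Gaussian tail bound and Markov's inequality, with probability at least $\frac12$ we have

$$\max_{j\ne i}|G_{jj}|\le a\quad\text{and}\quad\|R(G')\|_F\le2\rho .$$

Independently, $G_{ii}\ge2a$ with probability $\Omega(e^{-2a^2}/a)=\Omega(d^{-5})$. As $\gamma$ is small, all these events occur together with probability at least $\gamma d^{-5}$.

In that case, $Y/G_{ii}$ is within $2\rho$ of a diagonal matrix whose $i$-th entry is 1 and whose other entries lie in $[-\frac12,\frac12]$. So $\langle h,e_i\rangle^2\ge1-O(\gamma)$, and the test value is at least $1-O(\gamma)\ge1-\sqrt\gamma$. The probability that this never happens in the loop is at most $\delta/d$. A union bound over $i$ completes the proof. □

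Assume from now on that the conclusion of Lemma 4.8 holds. After reflecting coordinates, all the signs are positive. The linear programs turn this constant accuracy into accuracy $O(\tau)$.

**Lemma 4.9.** The slab $SL(X,Bh_i)$ satisfies $|u_0|+|u-e_i|=O(\tau)$.

**Proof.** Every slab containing $S$ satisfies, for every $i$,

$$(1-\tau)|u_i|+|u_0|+c_1|u_{-i}|\le1.\tag{5}$$

To see this, change the sign of $f$ so that $u_0\ge0$. Then apply (S3) with $v=u_{-i}$ and with $\sigma$ chosen so that $\sigma u_i=|u_i|$.

By Lemma 4.8, $Bh_i$ is a positive multiple of $e_i+z$, where $z_i=0$ and $|z|\le c_1/2$. The slab $|x_i|\le1$ contains $X$, and $1/|X|\le\tau$ by (1). So the computed slab satisfies

$$u_i+\tfrac{c_1}2|u_{-i}|\ge1-\tau .$$

Together with (5), this gives $|u_0|+\frac{c_1}2|u_{-i}|\le\tau+\tau|u_i|\le3\tau$. It follows that $1-4\tau\le u_i\le1/(1-\tau)$. □

Thus

$$H=\{x:\|(I+\Delta)x+b\|_\infty\le1\},\qquad\|\Delta\|_F+|b|=O(\sqrt d\,\tau).\tag{6}$$

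**Lemma 4.10.** Every set of the form (6) is a parallelepiped with error $O(d\tau)$.

**Proof.** Put $\xi=\sqrt d\,(\|\Delta\|_F+|b|)=O(d\tau)$, which is less than $\frac12$. Since $|\operatorname{tr}\Delta^k|\le\xi^k$ for all $k\ge1$, the series for $\log\det(I+\Delta)$ gives $\operatorname{vol}(H)/\operatorname{vol}(C)=1+O(\xi)$.

If $x\in C\setminus H$, then for some $i$,

$$1-|x_i|<|\Delta_{ii}|+|b_i|+\Big|\sum_{j\ne i}\Delta_{ij}x_j\Big| .$$

For uniform $x\in C$, the left side is uniform on $[0,1]$ and independent of the right side. So this event has probability at most $2|\Delta_i|+|b_i|$, where $\Delta_i$ is the $i$-th row. Summing over $i$ gives $\Pr\{x\notin H\}\le2\xi$. Finally,

$$Er(H|C)=\operatorname{vol}(H)/\operatorname{vol}(C)-1+2\Pr\{x\notin H\}=O(\xi).\qquad\square$$

The side lengths of a box may differ by arbitrarily large factors. The order of orthogonalization in $BOX$ makes this harmless.

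**Lemma 4.11.** If the original target is a box, then $BOX(H)$ is also of the form (6).

**Proof.** In our coordinates, the original inner product of normals is $u^{\mathsf T}Du'$ for a positive diagonal matrix $D$. Let $U=I+\Delta$, with rows $U_j$. Put $\theta=\|\Delta\|_F=O(\gamma)$, and let $\theta_j$ be the sum of the lengths of the $j$-th row and the $j$-th column of $\Delta$.

At any stage, let $P$ be the set of processed indices, let $J$ be its complement, and put $D_*=\max_{j\in J}D_{jj}$. We maintain by induction that $D_{ii}\ge D_*/4$ for all $i\in P$.

For $j\in J$, write the residual of $U_j$ as $r=U_j-\sum_{i\in P}\lambda_iU_i$, and put $\omega=|(r-e_j)_J|$. Orthogonality to the processed normals reads $U_{PP}(Dr)_P=-\Delta_{PJ}(Dr)_J$. Hence

$$|(Dr)_P|\le2D_*(\theta_j+\theta\omega),\qquad|r_P|\le8(\theta_j+\theta\omega).$$

Reading the definition of $r$ on $P$ and on $J$ gives

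$$|\lambda|\le2(\theta_j+|r_P|),\qquad\omega\le\theta_j+\theta|\lambda| .$$

As $\theta$ is small, these inequalities imply $|r-e_j|=O(\theta_j)$. They also imply

$$(r-e_j)^{\mathsf T}D(r-e_j)\le|r_P|\,|(Dr)_P|+D_*\omega^2=O(\theta^2)D_* .$$

So the original length of $r$ is $\sqrt{D_{jj}}\pm O(\theta)\sqrt{D_*}$. The index with the longest residual therefore has $D_{jj}\ge D_*/4$. Since $D_*$ never increases, the induction continues.

The final normals thus form a matrix $I+\Delta'$ with $\|\Delta'\|_F^2=O(\sum_j\theta_j^2)=O(\theta^2)$. The center is $-U^{-1}b$, so the new offset $(I+\Delta')U^{-1}b$ has length $O(|b|)$. □

**Lemma 4.12.** Every parallelepiped containing $X$ has volume at least $(1-\tau)^d\operatorname{vol}(C)$.

**Proof.** By Hadamard's inequality, it suffices to show that every slab containing $X$ has $t=|u|^2\le(1-\tau)^{-2}$. We may suppose that $t\ge1$. Lemma 4.5, applied to evaluation at this slab, gives $t\le\kappa$ and $m_{11}=O(\eta)$.

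Choose $i$ with $s_i$ largest, and put $r=|u_{-i}|$. Since $m_2\le s_it$, we have $r^2=t-s_i\le2m_{11}/t=O(\eta)$. Hence $r\le c_1$, and (5) gives

$$(1-\tau)^2t\le(1-c_1r)^2+r^2\le(1-c_1r)+c_1r=1.\qquad\square$$

The output $H$ contains $X$ by construction, and $d\tau=\gamma\epsilon$. Since $\gamma$ is sufficiently small, Theorem 4.1 follows from Lemma 4.3 and Lemmas 4.8–4.12.

## 5 Conclusion

The algorithm $A_1$ detects a box or parallelepiped in $\mathbb R^d$ in polynomial time from any finite subset of it that contains $O(d^3\log d+d^2/\epsilon)$ uniform random examples. The tolerance of the planar algorithm to extra correct examples is therefore available in every dimension.

In particular, the examples may come from any distribution on $C$ that is at least $\alpha$ times the uniform one. Such a distribution is a mixture with a uniform component of weight $\alpha$, so $O(n/\alpha)$ examples suffice, with $n$ as in (1). The time is polynomial in $1/\alpha$, and no upper bound on the density is needed.

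We have not shown that the term $d^3\log d$ is necessary. For estimating the axes without an adversary, about $d^2$ examples appear to be the threshold for efficient algorithms [AY23]. It is open whether extra correct examples really raise this threshold.
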